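\documentclass[11pt]{article}
\usepackage[totalwidth=14cm,totalheight=21cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\PP}{\textsf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\MTP}{\mathrm{MTP}}
\newcommand{\MCDP}{\mathrm{MCDP}}
\newcommand{\Search}{\mathrm{Search}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\hd}[1]{\medskip\noindent\textbf{#1}}

\title{Partitioning Unit-Weight Tournaments into Six Parts Captures Every Problem in NP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Deligkas, Eiben, Gutin, Neary and Yeo proved a complexity dichotomy for Maximum Weighted Digraph Partition with $2\times2$ matrices and asked about $k\times k$ matrices. We study the problem with unit arc weights on tournaments and on complete digraphs. In both settings, every problem in \NP{} is polynomial-time equivalent to the partition problem for some finite family of $6\times6$ integer matrices. Hence, unless $\PP=\NP$, neither setting has a dichotomy for any $k\ge6$, and tractability of a given family is undecidable. On tournaments, a single matrix with entries $0$, $4$ and $5$ suffices if its order may depend on the problem.
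\end{abstract}

\section{Introduction}\label{sec:intro}

The \textsc{Maximum Weighted Digraph Partition} problem (MWDP) was introduced by Deligkas, Eiben, Gutin, Neary and Yeo \cite{DEGNY} to model welfare maximization in polymatrix games. For $2\times2$ matrices they showed that it is always polynomial-time solvable or \NP-hard, with the same dividing line on arbitrary, oriented and symmetric digraphs. They asked for an extension to $k\times k$ matrices. This paper gives a limit to such extensions. The main results are stated in this section, applied in Sections~\ref{sec:games} and~\ref{sec:class}, and proved in Sections~\ref{sec:graphs} and~\ref{sec:proof}. Section~\ref{sec:disc} lists some remaining questions.

\paragraph{The problems.}
Let $\F$ be a finite family of $k\times k$ matrices. An instance of MWDP$(\F)$ consists of a digraph $D$ and, for every arc $xy$, a weight $c(xy)\ge0$ and a matrix $f(xy)\in\F$. Let $P=(X_1,\dots,X_k)$ be a partition of $V(D)$, with empty parts allowed. An arc $xy$ with $x\in X_i$ and $y\in X_j$ contributes $c(xy)$ times the $(i,j)$ entry of $f(xy)$. We seek a partition that maximizes the sum $w^P(D)$ of these contributions.

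Hardness on symmetric digraphs is obtained in \cite{DEGNY} by adding arcs of weight zero. The same padding turns any oriented graph into a tournament or a complete digraph, so the dichotomy holds on these classes too. We ask what happens when all arcs count equally.
\begin{itemize}
\item \textsc{Maximum Tournament Partition}, $\MTP(\F)$, is MWDP$(\F)$ where $D$ is a tournament and $c\equiv1$.
\item \textsc{Maximum Complete Digraph Partition}, $\MCDP(\F)$, is MWDP$(\F)$ where $D$ has both arcs between every two distinct vertices and $c\equiv1$.
\end{itemize}

By an \emph{\NP-machine} we mean a nondeterministic Turing machine $\N$ given together with a polynomial bound on its running time. The problem $\Search(\N)$ is to find an accepting computation on a given input, or to report that there is none. A partition problem \emph{captures} $\N$ if
\begin{itemize}
\item finding an optimal partition is equivalent to $\Search(\N)$, and
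\item computing the optimal weight is equivalent to deciding the language of $\N$.
\end{itemize}
Here \emph{equivalent} means that each problem can be solved in polynomial time with at most one call to an oracle for the other.

\begin{theorem}\label{thm:six}
For every \NP-machine $\N$ and every $k\ge6$, one can compute finite families $\F$ and $\F'$ of $k\times k$ integer matrices such that $\MTP(\F)$ and $\MCDP(\F')$ both capture $\N$.
\end{theorem}

If the order of the matrices may depend on $\N$, then one matrix is enough, and the input is just a tournament.

\begin{theorem}\label{thm:one}
For every \NP-machine $\N$, one can compute a square matrix $M$ with entries in $\{0,4,5\}$ such that $\MTP(\{M\})$ captures $\N$.
\end{theorem}

It is easy to encode a computation in an instance. The difficulty is to make sure that the \emph{other} instances, which may use the same matrices in any arrangement, are no harder. We achieve this by rewarding a partition for pointing at a defect in the encoding. That reward is at least the reward for an accepting computation, so a defective instance is solved by finding its most valuable defect. The parts used for pointing must stay small. This is possible because any two vertices in such a part are joined by an arc, which can be penalized.

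\paragraph{Earlier work.}
Thapper and \v{Z}ivn\'y \cite{TZ} proved that minimizing a weighted sum of functions from a fixed finite set of rational-valued functions on a finite domain is polynomial-time solvable or \NP-hard, according to a decidable criterion. For rational matrices this gives a dichotomy for MWDP for every $k$, when loops and parallel arcs are allowed. Theorem~\ref{thm:six} shows that, unless $\PP=\NP$, both the dichotomy and the decidability are lost on complete instances with unit weights.

Feder and Hell \cite{FH} studied satisfaction problems in which all pairs of variables are constrained, and proved that list matrix partition problems are \NP-complete or solvable in quasi-polynomial time. Anand, Lee and Sharma \cite{ALS} studied satisfiability and approximation on complete instances and called for a classification by constraint language; see also \cite{CFLL}. Their costs are $0$ and $1$. Our results concern exact optimization with more than two cost values.

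Classes of problems that represent all of \NP{} were found by Feder and Vardi \cite{FV} among fragments of the logic SNP, and more recently by Kun and Ne\v{s}et\v{r}il \cite{KN} among ordering problems. From \cite{FV} we take the plan of simulating a machine on a grid and then applying Ladner's theorem \cite{Ladner}. Section~\ref{sec:graphs} uses Cook's tableau \cite{Cook} and the familiar device of framing it by lines on a torus (see, e.g., \cite{JV}). The problems in \cite{FV,KN} can forbid configurations of any fixed size. The new step here, in Section~\ref{sec:proof}, is to make do with a sum of finite pairwise terms and, in Theorem~\ref{thm:six}, with six parts.

\section{Applications in Polymatrix Games}\label{sec:games}

In a $k$-action polymatrix game on a complete graph, every ordered pair $x,y$ of players has a $k\times k$ payoff matrix $\Pi^{xy}$. If each player $x$ chooses an action $s_x$, then $x$ receives $\sum_{y\ne x}\Pi^{xy}(s_x,s_y)$. The \emph{social welfare} is the sum of all payoffs. As observed in \cite{DEGNY}, it equals $w^P(D)$, where $f(xy)=\Pi^{xy}$, $c\equiv1$, and $P$ groups the players by action. Theorem~\ref{thm:six} therefore gives the following.

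\begin{corollary}
For every \NP-machine $\N$ there is a finite set of $6\times6$ matrices such that maximizing social welfare, in polymatrix games on complete graphs with all payoff matrices in this set, captures $\N$.
\end{corollary}

For example, one set of payoff matrices makes finding a welfare-optimal profile equivalent to finding an isomorphism between two graphs. Another makes it equivalent to finding a proper divisor of an integer.

\section{Applications to the Classification Problem}\label{sec:class}

In this section \NP-hardness refers to polynomial-time Turing reductions. We use Ladner's theorem in the form given by its proof \cite{Ladner}: if $\PP\ne\NP$ and $L$ is \NP-complete, then there is a set $S$ of lengths with $\{1^n:n\in S\}\in\PP$ such that $\{\omega\in L:|\omega|\in S\}$ is neither in \PP{} nor \NP-hard.

\begin{corollary}
Suppose that $\PP\ne\NP$. For every $k\ge6$ there is a finite family $\F$ of $k\times k$ integer matrices such that $\MTP(\F)$ is neither polynomial-time solvable nor \NP-hard. The same holds for $\MCDP$, and for $\MTP(\{M\})$ with some matrix $M$ whose entries lie in $\{0,4,5\}$.
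\end{corollary}

\pf
Apply Ladner's theorem to SAT, encoded so that substituting a constant for a variable preserves the length of a formula. Let $\N$ check that the length lies in $S$ and then guess and verify a satisfying assignment. Fixing the variables one at a time reduces $\Search(\N)$ to the language of $\N$. So $\Search(\N)$ is neither polynomial-time solvable nor \NP-hard. Now apply Theorems~\ref{thm:six} and~\ref{thm:one}.\qed

\begin{corollary}
Suppose that $\PP\ne\NP$. No algorithm decides, given a finite family $\F$ of $6\times6$ integer matrices, whether $\MTP(\F)$ is polynomial-time solvable. This remains true under the promise that $\MTP(\F)$ is polynomial-time solvable or \NP-hard. The same holds for $\MCDP$.
\end{corollary}

\pf
Given a Turing machine $Q$, let $\N$ accept a formula $\varphi$ if $\varphi$ is satisfiable and $Q$ halts on the empty input within $|\varphi|$ steps. If $Q$ never halts, then $\Search(\N)$ is trivial. Otherwise the language of $\N$ differs from SAT on finitely many inputs. Since the families in Theorem~\ref{thm:six} can be computed from $\N$, the algorithm would solve the halting problem.\qed

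\section{Encoding Computations by Typed Graphs}\label{sec:graphs}

Fix an \NP-machine $\N$. We may assume that it has binary inputs and one tape with cells $1,2,\dots$, that it starts in cell $1$ and never moves left of it, and that it idles after halting. Let its time bound be $p(n)\ge n$. All finite objects defined below can be computed from $\N$. We first replace $\Search(\N)$ by a problem on tori, and then by a problem on graphs.

\subsection{Boards}

Let $B=\{-1,0,1\}^2$. There are six \emph{marks}: \textsf{origin}, \textsf{wall}, \textsf{plain}, $0$, $1$ and the blank $\square$. The marks \textsf{origin}, $0$, $1$, $\square$ are \emph{bottom} marks, and \textsf{origin}, \textsf{wall} are \emph{side} marks.

A \emph{board} is a finite set of marked \emph{sites} with two commuting permutations. We write the resulting action of $\mathbb{Z}^2$ as $v+(i,j)$. We require that:
\begin{itemize}
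\item $v$ has a bottom mark if and only if $v+(1,0)$ does;
\item $v$ has a side mark if and only if $v+(0,1)$ does;
\item at most one site is marked \textsf{origin}.
\end{itemize}

Suppose that there is an origin $o$. Let $n_1,n_2$ be the least positive integers with $o+(n_1,0)=o=o+(0,n_2)$. The site $o+(i,j)$ has a side mark exactly when the bottom site $o+(i,0)$ does, that is, when $n_1\mid i$. Similarly it has a bottom mark exactly when $n_2\mid j$. So $o+(i,j)=o$ if and only if $n_1\mid i$ and $n_2\mid j$, and the orbit of $o$ is an $n_1\times n_2$ torus. Its bottom row spells a word in $\{0,1,\square\}^{n_1-1}$.

A \emph{local rule} consists of a finite alphabet and a condition on the marks and letters at the sites $v+\delta$, $\delta\in B$. A \emph{filling} gives each site a letter so that the condition holds for every $v$.

\begin{lemma}\label{lem:board}
There is a local rule for which finding a filling of a given board, or reporting that none exists, is equivalent to $\Search(\N)$. The two decision problems are also equivalent. The reductions from $\N$ produce only tori whose side lengths are multiples of $4$.
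\end{lemma}

\pf
Let $\C$ be a deterministic polynomial-time machine, with the same tape conventions, that behaves as follows. It reads the binary word $\omega$ that precedes the first blank. It then visits cell $p(|\omega|)+1$, and accepts if and only if cells $|\omega|+1,\dots,p(|\omega|)+1$ were initially blank.

A letter is either $\bot$ or a pair of tableau entries, one for $\C$ and one for $\N$. An entry records a tape symbol and, if the head is present, a state and the transition to be executed. The rule says that the origin does not hold $\bot$, and that $v$ and $v+\delta$ ($\delta\in B$) either both hold $\bot$ or neither does. At sites not holding $\bot$, it also says the following for each machine.
\begin{enumerate}
\item Each bottom site other than the origin has its mark as its tape symbol. The site to the right of the origin holds the head in the initial state. No other bottom site, and no side site, holds a head.
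\item If $v$ is not a bottom site, then its tape symbol and its state, if any, result from the entries at the three sites below it.
\item If $v+(0,1)$ is a bottom site, then any state at $v$ is accepting.
\end{enumerate}

Orbits without an origin can be filled with $\bot$. The fillings of the orbit of the origin describe pairs of computations, one of $\C$ and one of $\N$, that start from the bottom word, stay in cells $1,\dots,n_1-1$, and accept within $n_2-1$ steps.

We can check in polynomial time whether $\C$ has such a computation. If it does not, there is no filling. If it does, then $n_1-1\ge p(|\omega|)+1$ and $n_2-1\ge p(|\omega|)$, and the first $p(|\omega|)+1$ cells hold $\omega$ followed by blanks. Every computation of $\N$ on $\omega$ then fits into the torus, so one oracle call on $\omega$ settles the instance.

Conversely, given $\omega$, take a torus whose bottom word is $\omega$ followed by blanks, and whose side lengths are multiples of $4$ large enough for $\C$ to accept. Polynomial side lengths suffice.\qed

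\subsection{Typed Graphs}

Encode the mark and the letter of each site by Boolean variables belonging to that site. After adding auxiliary variables to each site, the statement ``$v$ has mark $\mu$ and the rule holds at $v$'' becomes a 3-CNF formula $\Phi_\mu$ in the variables of the sites $v+\delta$, $\delta\in B$. By repeating clauses and literals, we may assume that all $\Phi_\mu$ have the same number of clauses, and that every clause has three literals, numbered $0,1,2$.

Number the variables and clauses of a site by \emph{roles} $1,\dots,m$. A \emph{slot} is a pair consisting of a \emph{position} in $(\mathbb{Z}/4\mathbb{Z})^2$ and a role. Two distinct slots are \emph{close} if their positions differ by some $\delta\in B$. This $\delta$ is unique, and every slot is close to exactly
\[
\Delta=9m-1
\]
others. A \emph{type} is a slot together with a mark, or the special type \emph{spare}. A \emph{typed graph} is an undirected graph with a type on each vertex. According to its role, a non-spare vertex is a \emph{variable vertex} or a \emph{clause vertex}.

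We describe two distinct vertices by a triple $(s,t,\varepsilon)$, where $s,t$ are their types, and $\varepsilon$ is $1$ if they are adjacent and $0$ otherwise. The triple is \emph{admissible} if both of the following hold.
\begin{itemize}
\item The types $s$ and $t$ do not both have role $1$ and mark \textsf{origin}.
\item If $\varepsilon=1$, then $s,t$ are non-spare and have close slots, with difference $\delta$, say. Their marks are equal if $\delta=(0,0)$, both or neither are bottom marks if $\delta=\pm(1,0)$, and both or neither are side marks if $\delta=\pm(0,1)$.
\end{itemize}
Two distinct vertices form a \emph{suspect pair} if they are non-spare and non-adjacent, and their slots are equal or close. A typed graph is \emph{sound} if it has the following three properties.
\begin{itemize}
\item \textbf{Property (a):} the triple of every two distinct vertices is admissible.
\item \textbf{Property (b):} no suspect pair has a common neighbour.
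\item \textbf{Property (c):} every non-spare vertex has degree at least $\Delta$.
\end{itemize}

We now give vertices values in $\{0,1,2\}$. At a variable vertex, $1$ means true, $2$ means false, and $0$ means unassigned. At a clause vertex, the value selects a literal. The type of a clause vertex determines its clause, and hence the slot of the variable in each of its literals. An edge \emph{clashes} if one end is a clause vertex, and the other is a variable vertex that lies in the slot of the selected literal and makes that literal false. Thus clashing depends only on the two types and the two values, and the values $0,0$ never clash. A \emph{valuation} gives values to all non-spare vertices so that no variable vertex has value $0$ and no edge clashes.

\begin{lemma}\label{lem:graph}
Finding a valuation of a given sound graph, or reporting that none exists, is equivalent to $\Search(\N)$. The two decision problems are also equivalent. Moreover, in a sound graph every non-spare vertex has exactly one neighbour in each slot close to its own.
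\end{lemma}

\pf
Let $G$ be sound and let $x$ be a non-spare vertex. By Property (a), two vertices in the same slot form a suspect pair. By Property (b), the neighbours of $x$ therefore lie in distinct slots. Properties (a) and (c) now give the last statement of the lemma.

For $\delta\in B$ and a role $\rho$, let $x[\delta,\rho]$ be the unique vertex of the closed neighbourhood of $x$ that has role $\rho$ and whose position is that of $x$ plus $\delta$. We claim that
\begin{equation}\label{eq:comm}
x[\delta,\rho][\delta',\rho']=x[\delta+\delta',\rho']\qquad\text{whenever }\delta,\ \delta',\ \delta+\delta'\in B.
\end{equation}
Put $y=x[\delta,\rho]$ and $z=y[\delta',\rho']$. It suffices to show that $z$ is equal or adjacent to $x$. This is clear if two of $x,y,z$ coincide. Otherwise $y$ is a common neighbour of $x$ and $z$, whose slots are equal or close, and Property (b) applies.

Take the vertices of role $1$ as sites and put $v+\delta=v[\delta,1]$. By \eqref{eq:comm}, the shifts by $(1,0)$ and $(0,1)$ are commuting permutations that generate the other shifts. By Property (a), we obtain a board.

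By \eqref{eq:comm} again, every non-spare vertex is $v[0,\rho]$ for exactly one site $v$ and role $\rho$. It has the mark of $v$, and its closed neighbourhood consists of the vertices $(v+\delta)[0,\rho']$. So a valuation is precisely a satisfying assignment of the formulas of all sites, together with a true literal in each clause. Valuations and fillings can thus be computed from each other.

Conversely, consider a torus whose side lengths are multiples of $4$. Take a vertex for each site and role, with the mark of the site and with its coordinates modulo $4$ as position. Join two distinct vertices if their sites differ by an element of $B$. Properties (a) and (c) are immediate. If two vertices have a common neighbour, their sites differ by a vector in $\{-2,\dots,2\}^2$. If their slots are also equal or close, this vector has no coordinate $\pm2$, so they are adjacent. Hence Property (b) holds. The lemma now follows from Lemma~\ref{lem:board}.\qed

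\medskip
Adding isolated spare vertices affects neither soundness nor valuations.

\section{Proving the Main Theorems}\label{sec:proof}

We treat $6\times6$ matrices on tournaments in Section~\ref{sec:tour} and on complete digraphs in Section~\ref{sec:sym}. Together they prove Theorem~\ref{thm:six}, since duplicating a row and the corresponding column in every matrix increases $k$ and gives an equivalent problem. Theorem~\ref{thm:one} is proved in Section~\ref{sec:single}. Instances of bounded size are solved by exhaustive search throughout.

\subsection{Six Parts on Tournaments}\label{sec:tour}

Identify the spare type with $0$ and the other types with the numbers $2,6,18,54,\dots$. (This choice matters only in Section~\ref{sec:sym}.) Let $q$ be the largest type and put $E_0=14\Delta q$. Fix any integer $E\ge E_0$, and let
\[
\Lambda=100E,\qquad K=100\Lambda.
\]

The parts are indexed by $0,1,2,a,b,r$. For every admissible triple $\kappa=(s,t,\varepsilon)$, the family $\F$ contains a matrix $M_\kappa$. An arc carrying $M_\kappa$ \emph{claims} that its tail has type $s$ and its head has type $t$. Put $\sigma=1$ if $\kappa$ describes a suspect pair and $\sigma=0$ otherwise. For $i,j\in\{0,1,2\}$, define
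\begin{align*}
M_\kappa(a,b)&=3\Lambda+6\Delta t+2\Delta\varepsilon,\\
M_\kappa(b,b)&=-2\Lambda-6\Delta(s+t)+2\Delta\sigma,\\
M_\kappa(r,b)&=\begin{cases}
3\Lambda+3\Delta&\text{if }t=0\text{ and }s\ne0,\\
3\Lambda+2\Delta+1&\text{if }t=0\text{ and }s=0,\\
-K&\text{if }t\ne0,
\end{cases}\\
M_\kappa(r,j)&=\begin{cases}
-K&\text{if }s=0,\ j=0\text{ and $t$ has a variable role},\\
-2\varepsilon&\text{otherwise},
\end{cases}\\
M_\kappa(i,j)&=\begin{cases}
-K&\text{if $\varepsilon=1$ and values $i,j$ clash on types $s,t$},\\
0&\text{otherwise},
\end{cases}\\
M_\kappa(a,j)&=M_\kappa(b,j)=0,\\
M_\kappa(a,a)&=M_\kappa(a,r)=M_\kappa(r,r)=-K.
\end{align*}
The remaining entries are determined by $M_\kappa^{T}=M_{\bar\kappa}$, where $\bar\kappa=(t,s,\varepsilon)$.

\begin{theorem}\label{thm:tour}
$\MTP(\F)$ captures $\N$.
\end{theorem}

\pf
Let $(T,f)$ be an instance with at least five vertices. Write $\tau_x(y)$ for the type claimed for $y$ by the arc between $x$ and $y$. Write $\varepsilon_{xy}$ and $\sigma_{xy}$ for the values of $\varepsilon$ and $\sigma$ on that arc.

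Call a partition \emph{proper} if $|X_a\cup X_r|=1$, $|X_b|=2$, and no arc contributes $-K$. A \emph{probe} is a proper partition with $X_1=X_2=\emptyset$. There are $O(|V(T)|^3)$ probes, so a best probe can be found in polynomial time.

\hd{Claim A:} Every optimal partition is proper.

\hd{Proof of Claim A:}
Putting one vertex in $X_a$, two in $X_b$ and the rest in $X_0$ always gives a probe. Its weight is at least $4\Lambda-3E=3.97\Lambda$.

Now consider any partition $P$. Let $\alpha=|X_a\cup X_r|$ and $\beta=|X_b|$, and let $e\ge\binom{\alpha}{2}$ be the number of arcs contributing $-K$. An arc between $X_a\cup X_r$ and $X_b$ contributes at most $3.01\Lambda$, an arc inside $X_b$ at most $-1.99\Lambda$, and any other arc at most $0$. Using only that $K\ge50\Lambda$, we obtain
\begin{equation}\label{eq:shape}
w^P(T)/\Lambda\le3.01\,\alpha\beta-0.995\,\beta(\beta-1)-50e.
\end{equation}
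If $\alpha=0$, this is at most $0$. If $\alpha\ge2$, the first two terms sum to at most
\[
\frac{(3.01\alpha+0.995)^2}{3.98}\le4\alpha^2\le16\binom{\alpha}{2},
\]
so the weight is negative. If $\alpha=1$, the first two terms sum to $4.03$ for $\beta=2$, and to at most $3.06$ otherwise. Hence an optimal partition has $\alpha=1$, $\beta=2$ and $e=0$. This proves the claim.

\medskip
Consider a proper partition with $X_a\cup X_r=\{x\}$ and $X_b=\{y,z\}$. If $x\in X_a$, its weight is
\begin{equation}\label{eq:a}
4\Lambda+6\Delta\,d(x;y,z)+2\Delta(\varepsilon_{xy}+\varepsilon_{xz}+\sigma_{yz}),
\end{equation}
where
\[
d(x;y,z)=\tau_x(y)+\tau_x(z)-\tau_z(y)-\tau_y(z).
\]
The same weight is attained by a probe. If $x\in X_r$, its weight is at most
\begin{equation}\label{eq:r}
2(3\Lambda+3\Delta)-2\Lambda=4\Lambda+6\Delta.
\end{equation}
Here we used $M_\kappa(b,b)\le-2\Lambda$, which holds because $\sigma=1$ implies $s,t>0$. Consequently, \emph{if \eqref{eq:a} is at least $4\Lambda+6\Delta$ for some $x,y,z$, then a best probe is optimal.}

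\hd{Claim B:} If $d(x;y,z)\le0$ for all distinct $x,y,z$, then $\tau_x(y)$ does not depend on $x$.

\hd{Proof of Claim B:}
We have $d(x;y,z)+d(y;x,z)+d(z;x,y)=0$, so $d$ vanishes identically. Fix $x\ne x'$ and put $g(y)=\tau_x(y)-\tau_{x'}(y)$ for $y\notin\{x,x'\}$. Then
\[
g(y)+g(z)=d(x;y,z)-d(x';y,z)=0
\]
for any two such vertices $y,z$. There are at least three such vertices, so $g=0$. This proves the claim.

\medskip
We distinguish four cases. Each assumes that the earlier ones do not apply, and all can be recognized in polynomial time.

\hd{Case 1: some $d(x;y,z)$ is positive.}
Then \eqref{eq:a} is at least $4\Lambda+6\Delta$, and a best probe is optimal.

\medskip
From now on every vertex has a well-defined type, by Claim B. The pairs with $\varepsilon=1$ form a typed graph $G$, which has Property (a) by the definition of $\F$.

\hd{Case 2: $G$ violates Property (b).}
Let $x$ be a common neighbour of a suspect pair $y,z$. Then \eqref{eq:a} equals $4\Lambda+6\Delta$, and a best probe is optimal.

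\medskip
In the remaining cases, a proper partition is of one of three kinds. In the last two, $y$ and $z$ must be spare, and so they are isolated in $G$.
\begin{enumerate}
\item[(i)] $x\in X_a$. The weight is at most $4\Lambda+4\Delta$ and is attained by a probe.
\item[(ii)] $x\in X_r$ is not spare. The weight is $4\Lambda+6\Delta-2\deg_G(x)$ and is attained by a probe.
\item[(iii)] $x\in X_r$ is spare. The weight is $4\Lambda+4\Delta+2$. Here the absence of contributions $-K$ says exactly that $X_0,X_1,X_2$ define a valuation of $G$.
\end{enumerate}

\hd{Case 3: $G$ has fewer than three spare vertices or violates Property (c).}
With fewer than three spare vertices, kind (iii) does not occur. Otherwise, a non-spare vertex of degree at most $\Delta-1$ gives a probe of kind (ii) with weight at least $4\Lambda+4\Delta+2$. Either way a best probe is optimal.

\hd{Case 4: $G$ is sound and has at least three spare vertices.}
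Kinds (i) and (ii) have weight at most $4\Lambda+4\Delta$. If $G$ has a valuation, then the optimal partitions are exactly those of kind (iii). If it has none, then a best probe is optimal and has weight at most $4\Lambda+4\Delta$.

\medskip
By Lemma~\ref{lem:graph}, every instance is therefore solved with at most one oracle call. This holds both for finding an optimal partition and for computing its weight.

Conversely, given a sound graph, add five isolated spare vertices. Take any tournament on the resulting vertex set, and give each arc the matrix of the triple that describes its ends. This instance falls under Case 4. Its optimal weight tells us whether a valuation exists, and if so, every optimal partition provides one. Lemma~\ref{lem:graph} completes the proof.\qed

\subsection{Six Parts on Complete Digraphs}\label{sec:sym}

In a complete digraph, two opposite arcs may make different claims. We add a term that exposes this. Number the sets $\{\kappa,\bar\kappa\}$ by $1,\dots,q'$, and let $u(\kappa)$ be the number of the set containing $\kappa$. Put $\Gamma=8E_0$ and take $E=E_0+\Gamma q'$ in the construction above. Obtain $M'_\kappa$ from $M_\kappa$ by adding $\Gamma u(\kappa)$ to the $(a,b)$ entry and subtracting it from the $(b,a)$ entry. Let $\F'$ consist of the matrices $M'_\kappa$.

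\begin{theorem}
$\MCDP(\F')$ captures $\N$.
\end{theorem}

\pf
Let $\kappa_{xy}$ be the triple on the arc $xy$. Call a pair $x,y$ \emph{matched} if $\kappa_{yx}=\bar\kappa_{xy}$. Since $M'_\kappa+(M'_{\bar\kappa})^T=2M_\kappa$, the instances in which all pairs are matched are the instances of $\MTP(\F)$ with the objective doubled. By Theorem~\ref{thm:tour}, it suffices to show that a best probe is optimal whenever there are at least five vertices and some pair is unmatched.

Halve the objective. The lower bound $3.97\Lambda$ still holds, and so does \eqref{eq:shape}, because $K/2=50\Lambda$. So optimal partitions are proper. The bound \eqref{eq:r} also still holds, and the weight of a proper partition with $x\in X_a$ is still attained by a probe.

Put $h(x,y)=u(\kappa_{xy})-u(\kappa_{yx})$. The probe with $X_a=\{x\}$ and $X_b=\{y,z\}$ has weight at least
\[
4\Lambda+4E_0\bigl(h(x,y)+h(x,z)\bigr)-3E_0.
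\]
If some sum $h(x,y)+h(x,z)$ is positive, this is at least $4\Lambda+6\Delta$ and we are done. Otherwise all these sums vanish, since the three sums on any three vertices add up to zero. As $x$ has at least three other vertices to pair with, it follows that $h=0$. Thus an unmatched pair has $\kappa_{xy}=\kappa_{yx}=(s,t,\varepsilon)$ with $s\ne t$.

Redefine $\tau_x(y)$ as the mean of the types claimed for $y$ by $xy$ and $yx$. It is an integer, as all types are even. The probe above has weight at least $4\Lambda+6\Delta\,d(x;y,z)$. So we are done unless all $d(x;y,z)\le0$, in which case Claim B shows that each vertex has a single mean type.

Both ends of an unmatched pair have mean type $(s+t)/2$ with $s\ne t$. This number is positive and is not a type, because $0,2,6,18,\dots$ contains no three-term arithmetic progression. If $x$ is such an end, then no pair containing $x$ is matched. Hence every vertex has positive mean type. Between any vertex of $X_r$ and any vertex of $X_b$ there is then an arc contributing $-K$. So every proper partition has $X_r=\emptyset$, and a best probe is optimal.\qed

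\subsection{Tournaments When $|\F|=1$}\label{sec:single}

A \emph{pattern of length $t$} is a finite set of labels, a sequence of $t$ distinct \emph{distinguished} labels among them, and a set of \emph{forbidden} ordered pairs of labels. A \emph{match} in a tournament is a labelling of all its vertices in which every distinguished label is used exactly once and no arc receives a forbidden pair.

\begin{lemma}\label{lem:pattern}
For finitely many patterns of the same length $t\ge3$, there is a matrix with entries in $\{-4,0,1\}$ that has the following property on tournaments with $n\ge t$ vertices. If some pattern has a match, then the optimal weight is $t-1$ and the optimal partitions are exactly the matches. Otherwise the optimal weight is $t-2$, and an optimal partition can be written down directly.
\end{lemma}

\pf
Add a default pattern of length $t-1$, with one further label and no forbidden pairs. Make the label sets disjoint and index the matrix by their union. An entry is $-4$ if its two labels lie in different patterns, form a forbidden pair, or are the same distinguished label. Any other entry is $1$ if its labels are consecutive distinguished labels, in either order, and $0$ if not. Any match of the default pattern has weight $t-2$.

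Fix a partition and a pattern, and let $n_i$ be the number of vertices with the $i$th distinguished label of that pattern. The arcs with both labels in the pattern contribute at most
\[
\sum_i n_in_{i+1}-2\sum_i n_i(n_i-1)\le\sum_i g(n_i,n_{i+1}),
\]
where the first and last sums run over consecutive pairs, and
\begin{align*}
g(\alpha,\beta)&=\alpha\beta-\alpha(\alpha-1)-\beta(\beta-1)\\
&=1-\tfrac12\bigl((\alpha-\beta)^2+(\alpha-1)^2+(\beta-1)^2\bigr).
\end{align*}
Thus $g(1,1)=1$, and $g\le0$ at all other integer points.

If labels from two or more patterns are used, then at least $n-1$ arcs join different patterns, and the weight is at most $n-4(n-1)<0$. If only one pattern is used, the weight is at most $t-1$. Equality holds exactly when the pattern is not the default one, all $n_i$ equal $1$, and no arc receives a forbidden pair.\qed

\hd{Proof of Theorem~\ref{thm:one}:}
Renumber the types as $1,\dots,\ell$, and note that $\ell\ge4$. A \emph{frame} of a tournament $T$ is a sequence of distinct vertices $p_1,\dots,p_\ell,q_1,\dots,q_\ell$ such that:
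\begin{itemize}
\item the in-neighbours of $p_i$ are exactly $p_1,\dots,p_{i-1}$ and $q_i$;
\item $q_iq_j$ is an arc whenever $i<j$;
\item every other vertex has exactly one in-neighbour among $q_1,\dots,q_\ell$.
\end{itemize}

A tournament has at most one frame. Indeed, $p_i$ has in-degree $i$, while $q_j$ has in-degree at least $\ell+j-2$, and all other vertices have in-degree at least $\ell+1$. So $p_1$ and $p_2$ are determined by their in-degrees, and they determine $q_1$ and $q_2$. Among the remaining vertices, $p_i$ is the only one of in-degree $i$, and it determines $q_i$.

A frame defines a typed graph $G$ on the vertices outside it. A vertex has type $i$ if $q_i$ is its in-neighbour. Two vertices are adjacent if the arc between them goes from a larger type to a smaller one. Every sound graph arises in this way, since its vertices of equal type are non-adjacent.

We use patterns of length $2\ell+3$. Of the distinguished labels, $2\ell$ name the frame vertices. Every other label specifies a type. Each condition on the frame and the types prescribes the direction of the arcs between two labels, so it can be enforced by forbidden pairs. The same is true of adjacency and non-adjacency in $G$. We can therefore form patterns whose matches exhibit a frame together with one of the following.
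\begin{enumerate}
\item A suspect pair and a common neighbour. We take one pattern for each possible choice of their three types.
\item Two spare vertices, and a non-spare vertex $x$ with no neighbour in a specified slot close to its own. We take one pattern for each type of $x$ and each such slot.
\item Three spare vertices and a valuation of $G$, where $G$ has Property (a). Here the label of a non-spare vertex also specifies its value. We forbid the pairs that give an inadmissible triple or a clash.
\end{enumerate}
Apply Lemma~\ref{lem:pattern} and add $4$ to every entry. This changes the weight of all partitions by the same amount, and gives the matrix $M$.

Given $T$, we can find its frame, if any, and test the patterns of the first two kinds in polynomial time. If one of them has a match, that match is optimal. Suppose that none has. If there is no frame, or $G$ violates Property (a), or $G$ has fewer than three spare vertices, then no pattern has a match and the default partition is optimal. Otherwise $G$ is sound, and the matches of the third pattern are given by its valuations. By Lemma~\ref{lem:graph}, one oracle call completes the solution.

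Conversely, given a sound graph, add three isolated spare vertices and represent the result by a tournament with a frame. As the frame is unique, no pattern of the first two kinds has a match. So the optimal weight tells us whether a valuation exists, and if so, every optimal partition provides one. By Lemma~\ref{lem:graph}, $\MTP(\{M\})$ captures $\N$.\qed

\section{Discussion}\label{sec:disc}

Unless $\PP=\NP$, the dichotomy of \cite{DEGNY} has no analogue for six or more parts on tournaments or complete digraphs with unit weights. We have not determined the least $k$ for which Theorem~\ref{thm:six} holds. Our construction uses three parts for the computation and three to check the instance and start the computation, and it would be interesting to know whether five or four parts suffice.

Two other restrictions deserve study. The first is to matrices with entries $0$ and $1$. For one such matrix, the problem is to delete the fewest arcs from a tournament so that the rest maps homomorphically to a fixed digraph. Theorem~\ref{thm:one} uses three different entries and does not cover this case. The second is to arc weights in a fixed interval $[1,C]$ with $C>1$. Our tests rely on exact cancellation, so the proofs do not apply there.

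\end{document}
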